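# Ordering Two Biomarkers with a Disease Progression Score: The Exact Minimax Exponent under Known Gaussian Noise and Unknown Bounded Score Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The disease progression score (DPS) model describes each biomarker as a sigmoid function of a latent score and orders the biomarkers by their inflection points. We determine how accurately any method can estimate the lag between two inflection points from $n$ subjects. We assume Gaussian noise of known variance, baseline scores with unknown bounded densities on a fixed interval, and sigmoid parameters in a compact box on which the two slopes differ. For two biomarkers, with unknown progression rates in a bounded range containing zero, the minimax error is

$$\exp\left\{-\left(\sqrt{m/2}+o(1)\right)\log n\,\sqrt{\frac{\log\log\log n}{\log\log n}}\right\}.$$

The integer $m$ equals $p+q$ or $p+q-1$, where $p/q$ is the simplest fraction in the allowed range of slope ratios. A method of moments attains this error with all sigmoid parameters unknown. With any fixed number of biomarkers and visits, and even with known rates, the same formula holds up to the value of the constant. The worst-case number of subjects needed to order two biomarkers therefore grows faster than every power of the inverse lag.

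**Keywords:** disease progression score; biomarker ordering; minimax lower bound; errors in variables; Hermite–Padé approximation

## 1. Introduction

The order in which biomarkers become abnormal is a main output of data-driven models of neurodegenerative disease. Jedynak et al. (2012) assign to each subject a score that is affine in age, and fit one sigmoid per biomarker. In the Alzheimer's Disease Neuroimaging Initiative (ADNI) cohort, they find that the inflection point of a delayed recall test precedes those of six other biomarkers. They support the method with an identifiability argument and with bootstrap intervals.

It is natural to ask how far such estimates can be improved. The curves are analytic and have four parameters each, so one might expect a suitable estimator to reach an error of order $n^{-1/2}$. We show that, when the distribution of scores is unknown, no estimator reaches any polynomial rate uniformly over an interval of slopes. For two biomarkers with unequal slopes, known Gaussian noise and bounded score densities on a fixed interval, we find the logarithm of the minimax error together with its leading constant. This constant refers to progression rates that are unknown and may be zero.

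Section 2 describes the source of the difficulty. Section 3 presents the model and the estimator, section 4 the results, and section 5 the relation to earlier work. The main proofs are in Appendix A.

## 2. Pairs of sigmoid biomarkers

Let $S(u)=(1+e^{-u})^{-1}$. Two normalized biomarkers $x_1=S(s)$ and $x_2=S(b_2(s-c_2))$ trace the curve

$$\operatorname{logit}x_2=b_2(\operatorname{logit}x_1-c_2).$$

If $b_2=p/q$ in lowest terms, both coordinates are rational functions of $z=e^{s/q}$, with denominators $1+z^q$ and $1+e^{-pc_2/q}z^p$. These have $p+q$ distinct roots in all, with one exception: when $c_2=0$ and $p,q$ are both odd, the root $z=-1$ is shared.

Now let $b_2=p/q+\epsilon$. The curve departs from an algebraic curve by a term $\epsilon s=\epsilon q\log z$. Changing $c_2$ has the same effect as adding a constant to this logarithm. Informally, $n$ subjects reveal the mean of $(\epsilon s)^r$ times a polynomial of degree $d$ only when $|\epsilon|^r d^{-d/2}\gtrsim n^{-1/2}$. This is a triangle of pairs $(r,d)$. A small change in the distribution of scores can conceal the added constant on the whole triangle. The proofs compute the cost of this concealment.

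## 3. Method

### 3.1. Statistical model

Fix $K\ge2$ biomarkers and $J\ge1$ visits. For subjects $i=1,\dots,n$ we observe

$$y_{ijk}=d_k+a_kS\big(b_k(\alpha_it_{ij}+\beta_i-c_k)\big)+\sigma_kZ_{ijk}.\tag{1}$$

The units of the score are fixed by $b_1=1$ and $c_1=0$. Thus $b_2$ is the slope ratio and $c_2$ is the lag. Write $s_i=\alpha_it_{i1}+\beta_i$ for the baseline score and $\tau_{ij}=\alpha_i(t_{ij}-t_{i1})$. We make four assumptions.

1. The $Z_{ijk}$ are independent standard normal variables, independent of the scores. The $\sigma_k>0$ are known.
2. The vector $\theta$ of the other $4K-2$ sigmoid parameters lies in a compact box $\Theta$ with nonempty interior, on which $a_k\ne0$, $b_k>0$ and $b_2\neq1$.
3. The $s_i$ are independent, with unknown densities $g_i\in\mathcal G$. Here $\mathcal G$ consists of the densities on a compact interval $I$ that are bounded by a constant $M>1/|I|$.
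4. The follow-up times $t_{ij}-t_{i1}$ are uniformly bounded, and $|\alpha_i|\le\bar\alpha$.

The minimax risk is

$$r_n=\inf_{\hat c_2}\ \sup_{\theta,(g_i),(\alpha_i)}E|\hat c_2-c_2|.$$

We write $r_n(\alpha)$ for the same quantity when the rates are fixed and known. Jedynak et al. (2012) treat the scores as fixed effects. Our lower bounds also apply to arbitrary fixed scores in $I$, since a maximum over scores is at least an average.

### 3.2. Parameter fitting

Let $L=\log n$ and $D_*=L/\log L$. Let $\mu_{\theta,g}$ be the law of the noiseless baseline values of biomarkers 1 and 2 when the score has density $g$. Let $\mathrm{He}_j$ denote the probabilists' Hermite polynomials.

**Algorithm 1.**

1. For all $j+k\le D_*$, compute
$$\hat m_{jk}=\frac1n\sum_i\sigma_1^j\sigma_2^k\,\mathrm{He}_j(y_{i11}/\sigma_1)\,\mathrm{He}_k(y_{i12}/\sigma_2).$$
2. Set $\Delta_{jk}=n^{-1/2}L^{(j+k)/2}\exp\{L/(\log L)^{1/4}\}$.
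3. In a fixed weakly dense sequence in $\Theta\times\mathcal G$, find the first pair $(\theta',g')$ for which every $(j,k)$ moment of $\mu_{\theta',g'}$ is within $2\Delta_{jk}$ of $\hat m_{jk}$.
4. Return $\theta'$, or a fixed point of $\Theta$ if there is no such pair.

The algorithm uses only the baseline visit. We make no claim about its running time.

### 3.3. Identifiability

The measure $\mu_{\theta,g}$ determines the six parameters $(a_1,d_1,a_2,b_2,c_2,d_2)$. Indeed, its support is an infinite compact subset of the graph of an analytic function $\chi$, so it determines $\chi$ locally. The function $\chi$ is the power map $X\mapsto X^{b_2}$ composed on both sides with Möbius maps. Its Schwarzian derivative is therefore

$$\frac{\chi'''}{\chi'}-\frac32\left(\frac{\chi''}{\chi'}\right)^2=\frac{(1-b_2^2)\,a_1^2}{2(y-d_1)^2(y-d_1-a_1)^2}.$$

Since $b_2\ne1$ and the sign of $a_1$ is fixed on $\Theta$, this determines $a_1,d_1,b_2$. The inverse function likewise determines $a_2,d_2$. Any point of the graph then determines $c_2$.

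## 4. Results

### 4.1. The minimax error for two biomarkers

For a reduced fraction $p/q$, put $m(p/q)=p+q-1$ if $p,q$ are both odd and the range of $c_2$ contains $0$. Otherwise put $m(p/q)=p+q$. Let $m$ be the minimum of $m(p/q)$ over the fractions in the range of $b_2$, and let

$$\Lambda=\log n\,\sqrt{\frac{\log\log\log n}{\log\log n}}.$$

**Theorem 1.** *Under assumptions 1–4, for $K=2$ and any fixed $J$,*

$$\log r_n=-\left(\sqrt{m/2}+o(1)\right)\Lambda .$$

*Algorithm 1 attains this error for all six sigmoid parameters. The lower bound holds even when all subjects have the same score density.*

For example, the slope range $[1.9,2.1]$ gives $m=3$, and $[1.4,1.6]$ gives $m=5$. The constant does not depend on the noise level, on $I$ or on $M$.

The lower bound compares two models that differ only in $c_2$ and in the score density. One density is uniform. The other differs from it on $I$ by an entire function that tends to zero locally uniformly in $\mathbb C$. Fixed bounds on the derivatives of the density would therefore not improve the rate.

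### 4.2. More biomarkers and known progression rates

**Theorem 2.** *Under assumptions 1–4, fix $K\ge2$, $J\ge1$ and any known sequence of rates $\alpha$. Let $(p_1,\dots,p_K)/q$, with integers $p_k$ and $p_1=q$, be any rational slope vector allowed by $\Theta$. Then*

$$-\sqrt{J(p_1+\dots+p_K)/2}-o(1)\ \le\ \frac{\log r_n(\alpha)}{\Lambda}\ \le\ \frac{\log r_n}{\Lambda}\ \le\ -\sqrt{m/2}+o(1).$$

Additional biomarkers, additional visits and knowledge of the rates can thus change only the constant.

### 4.3. Ordering of the biomarkers

**Corollary 1.** *In the setting of Theorem 1, suppose that $0$ is interior to the range of $c_2$. Let $n(\delta)$ be the least sample size at which some procedure finds the sign of $c_2$ with probability at least $2/3$ whenever $|c_2|\ge\delta$. As $\delta\to0$,*

$$\log n(\delta)\sim\log(1/\delta)\,\sqrt{\frac{2\log\log(1/\delta)}{m\,\log\log\log(1/\delta)}}.$$

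## 5. Discussion

Later work on parametric progression curves, such as Mehdipour Ghazi et al. (2021) and Kühnel et al. (2021), develops models and fitting methods. We know of no minimax analysis of the DPS model. Its subject parameters are incidental in the sense of Neyman and Scott (1948), and at baseline it is a nonlinear errors-in-variables regression.

For such regressions, Taupin (2001) and Butucea and Taupin (2008) prove upper bounds. The latter obtain the rate $n^{-1/2}$ for a logistic growth curve whose argument is observed with additive noise, and they ask whether this rate is always attainable. In the DPS model the argument is seen only through other sigmoids. González-Sanz et al. (2025) estimate algebraic sets from debiased moments, a setting that corresponds here to an exactly rational slope ratio.

The closest lower bound that we know is Theorem 3.2 of Chen et al. (2025). It excludes polynomial rates for a regression coefficient when the regression function is not analytic. Theorem 1 excludes them in a uniformly analytic, identified family with both noise laws known, and it gives a matching upper bound with the exact constant. Diophantine effects on minimax rates were found earlier, for boxcar deconvolution, by Johnstone and Raimondo (2004).

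Several of our tools are borrowed. Lower bounds by moment matching are used by Cai and Low (2011), among others, and Algorithm 1 is a version of the denoised method of moments of Wu and Yang (2020). Lemma 2 uses the Christoffel function, as in Lasserre and Pauwels (2019). Small polynomials in $z$ and $\log z$ with rectangular degree constraints are classical (Mahler, 1953), and interpolation determinants come from transcendence theory (Laurent, 1994). The new ingredient behind the constant is Lemma 1. It gives matching estimates for a triangular constraint on the poles, together with a lower bound on the derivative across the curve.

The results are asymptotic and concern the worst case. The least favorable slopes depend on $n$ and approach a fraction. We do not conclude that the ordering reported for ADNI is wrong. The upper bound needs known noise variances, and the exact constant in the setting of Theorem 2 remains open.

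## 6. Conclusion

Under assumptions 1–4, the lag between two DPS biomarkers is identifiable but cannot be estimated uniformly at any polynomial rate. For two biomarkers, the best logarithmic accuracy is determined by the simplest fraction among the allowed slope ratios. The baseline moments suffice to attain it.

## Appendix A. Proofs

Unsubscripted $c$ and $C$ denote positive constants. They may depend on the model and on a fixed small $\eta>0$. Put $\rho=L/\Lambda$. Then

$$\Lambda=o(L),\qquad D_*\rho=o(\Lambda),\qquad D_*\rho\log\rho\sim\Lambda/2.\tag{A.1}$$

For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients.

Call a real polynomial $W$ of fixed degree $\nu\ge1$ *admissible* if $W(0)=1$ and its roots have modulus at most $C$ and distance at least $c$ from $[0,\infty)$. For integers $R\le D$, put $D_r=\lfloor D(1-r/R)\rfloor$ and define the real vector space

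$$V(D,R)=\Big\{F(w,z)=\sum_{0\le r<R}w^rf_r(z)W(z)^{D-D_r}\ :\ \deg f_r\le\nu D_r\Big\}.$$

This space is invariant under translations of $w$. Its dimension is $N\sim\nu DR/2$ as $R\to\infty$. Write $F^\flat(s)=F(s,e^{s/q})$ and $\partial=\partial/\partial w$.

The proofs use estimates for this space and a preliminary bound valid for all slopes. These are deferred to Lemmas 1 and 2.

### Proof of the lower bounds in Theorems 1 and 2

**Step 1: two parameter values.** Choose $\theta^\circ\in\Theta$ with slopes $p_k/q$. For Theorem 2, let $\nu=J\sum_kp_k$. For Theorem 1, take a fraction attaining $m$, take all $\alpha_i=0$, take $c_2^\circ=0$ if this is allowed, and let $\nu=m$. Set

$$D=\lfloor(1+\eta)D_*\rfloor,\quad R=\lfloor\rho\sqrt{2/\nu}\rfloor,\quad|\epsilon|=n^{-(1+\eta)/(2R)},\quad\xi=R^{-(1+\eta)N}.$$

For $h=0,1$, obtain $\theta^h$ from $\theta^\circ$ by setting

$$b_2=p_2/q+\epsilon,\qquad c_2^h=c_2^\circ-\epsilon\xi_h/b_2,$$

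where $|\xi_h|\le\xi$ and $|\xi_0-\xi_1|=\xi$. The sign of $\epsilon$ and the $\xi_h$ can be chosen so that both points lie in $\Theta$. If $c_2^\circ$ is interior, take $\xi_0=-\xi_1$. By (A.1),

$$|c_2^0-c_2^1|\ge\exp\left\{-\left((1+\eta)^2\sqrt{\nu/2}+o(1)\right)\Lambda\right\}.\tag{A.2}$$

Fix a subject with baseline score $s$. Under $\theta^h$, the argument of the second sigmoid at visit $j$ is

$$p_2s/q+b_2(\tau_{ij}-c_2^\circ)+v,\qquad v=\epsilon(s+\xi_h).$$

Write the subject's mean vector as $\Psi(s,v)$. At $v=0$, each sigmoid has the form $e^uz^{p_k}/(1+e^uz^{p_k})$, with $z=e^{s/q}$ and $u$ bounded. Let $W$ be the product of these denominators for Theorem 2, and their least common multiple for Theorem 1. In both cases $W$ is admissible of degree $\nu$, uniformly in the subject.

**Step 2: two densities.** Let $g^0$ be uniform on $I$. By the Riesz representation theorem, there is $F_0\in V(D,R)$ such that, for all $F\in V(D,R)$,

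$$\int_IF^\flat F_0^\flat\,ds=\int_I\big[F(s+\xi_0-\xi_1,z)-F(s,z)\big]W(z)^{-D}g^0\,ds .$$

The right side is at most $\xi e^{O(N)}\|F\|$ in absolute value. Taking $F=F_0$ and using Lemma 1(a) gives $\|F_0^\flat\|_{L^2(I)}\le R^{-(\eta-o(1))N}$. By the same lemma, $W(e^{s/q})^DF_0^\flat(s)$ tends to zero locally uniformly in $\mathbb C$. Taking $F=W^D$ shows that its integral over $I$ is zero.

Hence $g^1=g^0+W^DF_0^\flat$ belongs to $\mathcal G$ for large $n$. By translation invariance in $w$,

$$\int_IF(s+\xi_1,z)W^{-D}g^1\,ds=\int_IF(s+\xi_0,z)W^{-D}g^0\,ds\qquad\text{for all }F\in V(D,R).\tag{A.3}$$

**Step 3: comparison of the observations.** Rescale so that $\sigma_k=1$. Let $\phi$ be the standard normal density on $\mathbb R^{JK}$, and let $B$ bound the length of all mean vectors. Define

$$\Phi(x)(y)=\phi(y)e^{x\cdot y-x\cdot x/2},\qquad\|f\|_H^2=\int|f(y)|^2e^{B|y|}\phi(y)^{-1}dy .$$

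Every mixture density in the model is at least $c\,\phi(y)e^{-B|y|}$. The $\chi^2$ divergence between two of them is therefore at most $C$ times their squared $H$ distance.

The map $\Phi:\mathbb C^{JK}\to H$ is entire, with $\|\Phi(x)\|_H\le e^{C(1+|x|^2)}$. Let $\Phi_d$ be its Taylor polynomial of degree $d\le D$. Cauchy's estimate at radius $\sqrt D$ gives $\|\Phi-\Phi_d\|_H\le e^{O(D)}D^{-d/2}$ on bounded sets.

For $s\in I$, the map $v\mapsto\Psi(s,v)$ is analytic and bounded on $|v|\le1$. Expand $\Phi(\Psi(s,v))$ in powers of $v$ and discard the powers $r\ge R$. For $r<R$, replace the coefficient of $v^r$ by that of $\Phi_{D_r-R}(\Psi(s,v))$. For $|v|\le C|\epsilon|$, the total error in $H$ is at most

$$(C|\epsilon|)^R+\sum_{r<R}(C|\epsilon|)^re^{O(D)}D^{-(D_r-R)/2}=n^{-(1+\eta)/2+o(1)}.$$

Since $S'=S(1-S)$, the new coefficient of $v^r$ is a polynomial of degree at most $D_r$ in the sigmoids at $v=0$. It therefore has the form $f_r(z)/W^{D_r}$, where $f_r$ has degree at most $\nu D_r$ and coefficients in $H$.

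By (A.3), the truncated expansion has the same average under $(\theta^0,g^0)$ and $(\theta^1,g^1)$. The $\chi^2$ divergence for each subject is thus $o(1/n)$, uniformly in the subject. The total variation distance between the two laws of the whole sample tends to zero.

Le Cam's two-point inequality now bounds the risk below by $c|c_2^0-c_2^1|$. Use (A.2) and let $\eta\downarrow0$. For Theorem 1, $g^1$ does not depend on the subject. ∎

### Proof of the upper bounds in Theorems 1 and 2

Only the six parameters of biomarkers 1 and 2 are involved. Put $\kappa=\sqrt{m/2}$ and $\lambda=b_2$.

**Step 1: reduction to a deterministic problem.** Let $\mu=\mu_{\theta,\bar g}$, where $\bar g=n^{-1}\sum_ig_i\in\mathcal G$. For $Y\sim N(x,1)$, we have $E\,\mathrm{He}_j(Y)=x^j$ and $E\,\mathrm{He}_j(Y)^2\le(j+x^2)^j$. By Chebyshev's inequality, every $\hat m_{jk}$ is within $\Delta_{jk}$ of the corresponding moment of $\mu$, except with probability at most $\exp\{-L/(\log L)^{1/4}\}=o(e^{-\kappa\Lambda})$.

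Off this event the algorithm finds a pair, and $\mu'=\mu_{\theta',g'}$ satisfies

$$\Big|\int P\,d(\mu-\mu')\Big|\le\|P\|\,L^{(\deg P)/2}\,n^{-1/2+o(1)}\qquad(\deg P\le D_*).\tag{A.4}$$

It suffices to show that (A.4) implies $\delta:=|\theta-\theta'|\le e^{-(\kappa-o(1))\Lambda}$, uniformly. Weak compactness of $\mathcal G$ and section 3.3 give $\delta=o(1)$ uniformly. We may assume $\delta>0$.

Use the coordinates $x_k=(y_k-d_k)/a_k$ of the true parameter, in which (A.4) remains valid, and put $s=\operatorname{logit}x_1$. The curve of $\theta'$ has the equation

$$\operatorname{logit}x_2=\lambda(s-c_2)+\gamma(s).$$

For large $n$, both measures lie in a fixed compact subset of $(0,1)^2$. Under $\mu'$, the variable $s$ has density at most $2M$ on a fixed compact interval $I'\supset I$.

The function $\gamma$ is analytic in $s$ near $I'$ and in $\theta'$ near $\theta$, and it vanishes at $\theta'=\theta$. Changes in the offset and amplitude of a sigmoid $S(u)$ change its logit, to first order, by multiples of $2+e^u+e^{-u}$ and $1+e^u$. The differential of $\gamma$ in $\theta'$ is therefore an isomorphism onto the span of

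$$1,\quad s,\quad e^{s},\quad e^{-s},\quad e^{\lambda s},\quad e^{-\lambda s},$$

which has dimension six because $\lambda\ne1$. Thus $\gamma/\delta$ stays in a compact family of analytic functions that does not contain zero. Hurwitz's theorem gives the following.

**(G)** On $I'$, we have $|\gamma|\le C\delta$, and $\gamma$ has at most $C$ zeros counted with multiplicity. Moreover, $|\gamma|\ge c\delta$ outside a set of measure $\eta$.

**Step 2: reduction to nearly rational slopes.** Let

$$\Omega_R=\prod_{k=1}^R\operatorname{dist}(k\lambda,\mathbb Z)^{-2}\in[1,\infty].$$

By (A.1), we can choose an integer $R_1\asymp\rho$ with $R_1^{-D_*R_1/100}\le e^{-\kappa\Lambda}$. If $\Omega_{R_1}\le n^{1/12}$, Lemma 2(b) with $(p,q)=(0,1)$ finishes the proof.

Otherwise there are integers $j$ and $1\le k\le R_1$ with $|k\lambda-j|<1/(2R_1)$. Any two such pairs satisfy $|jk'-j'k|<1$, so they all represent the same reduced fraction $p/q$. Put $\epsilon=\lambda-p/q$ and $\ell=\log(1/|\epsilon|)$. If $\ell\ge\kappa\Lambda$, Lemma 2(a) finishes the proof.

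Suppose then that $\ell<\kappa\Lambda$. For $R\le R_1$,

$$\log\Omega_R\le o(L)+2\ell R/q .$$

Taking $R=R_1$ gives $\ell/q\ge c\Lambda$. Hence $q$ is bounded and $\ell\asymp\Lambda$. Only finitely many fractions can occur and $\epsilon\to0$, so $p/q$ lies in the range of $b_2$ for large $n$.

Taking instead for $R$ a small multiple of $\rho$ gives $\Omega_R\le n^{1/12}$. Lemma 2(b) then yields

$$\delta\le|\epsilon|e^{-c\Lambda}.\tag{A.5}$$

**Step 3: a function that separates the two curves.** Let $\epsilon_0=\exp\{-(\log L)^{7/8}\}$. Put $c^\circ=0$ if $|c_2|\le\epsilon_0$, and $c^\circ=c_2$ otherwise. Let $W$ be the least common multiple of $1+z^q$ and $1+e^{-pc^\circ/q}z^p$, normalized by $W(0)=1$.

This polynomial is admissible and has simple roots. Their separation $\Delta$ is at least $c$ in the first case and at least $c\epsilon_0$ in the second. For large $n$, the first case can occur only if the range of $c_2$ contains $0$. Therefore $\nu=\deg W\ge m$.

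Set

$$D=\lfloor(1-\eta)D_*\rfloor,\qquad R=\lfloor(1-\eta)L/(2\ell)\rfloor ,$$

so that $N\log R\asymp\Lambda$. Let $U(s)=\pm\prod(s-s_*)$, where $s_*$ runs over the zeros of $\gamma$ in $I'$ with multiplicity. Choose the sign so that $U\gamma/\epsilon\ge0$ on $I'$. Lemma 1(b), applied on $I'$, provides $G\in V(D,R)$ and $Y\ge0$.

Let $k=\lceil D/(\log L)^{1/8}\rceil$, let $C_0$ be a large fixed integer, and define

$$Q(x)=\big[x_1(1-x_1)x_2(1-x_2)\big]^{C_0k}\;W(z)^{-D}\;G(c_2+v/\epsilon,\,z),$$

where $z=e^{s/q}$ and $v=\operatorname{logit}x_2-(p/q)(s-c_2)$. On both supports, the factor in front of $G$ lies between $e^{-CD}$ and $e^{CD}$.

The first argument of $G$ equals $s$ on the true curve and $s+\gamma/\epsilon$ on the fitted curve. By Taylor's formula, (A.5) and Lemma 1(b),

$$G(s+\gamma/\epsilon,z)=G^\flat(s)+(\gamma/\epsilon)UY+O\big(R^{-cN}\delta/|\epsilon|\big).$$

The middle term is nonnegative. For small $\eta$, it is at least $R^{-o(N)}\delta/|\epsilon|$ on a set of $\mu'$ measure $1/2$, by (G) and Lemma 1(b). Consequently,

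$$\int Q\,d(\mu'-\mu)\ge R^{-o(N)}\,\delta/|\epsilon|-e^{O(N)}R^{-(1-7\eta)N}.\tag{A.6}$$

**Step 4: approximation of $Q$ by a polynomial.** We show that the left side of (A.6) is *negligible*, meaning $O(e^{-C\Lambda})$ for every fixed $C$.

Expand the coefficient $f_r/W^{D_r}$ of $w^r$ in $G/W^D$ in partial fractions. Put $x_2^\circ=S(p(s-c^\circ)/q)$. If $z_0$ is a root of $1+z^q$, then $(z-z_0)^{-1}$ is $1-x_1$ times a polynomial in $z$ of degree $q-1$. Its powers can be reduced using $z^q(1-x_1)=x_1$. The other roots are treated in the same way with $x_2^\circ$.

Thus $f_r/W^{D_r}$ is a linear combination of the terms

$$z^ix_1^j\quad\text{and}\quad z^i(x_2^\circ)^j,\qquad 0\le i<\max(p,q),\quad 0\le j\le D_r .$$

By Cauchy's estimate around the roots, the coefficients are at most $e^{O(N)}\Delta^{-\nu D}=n^{o(1)}$.

Now put $X_1=x_1/(1-x_1)$, $X_2=e^{pc^\circ/q}x_2/(1-x_2)$ and $y=X_2^qX_1^{-p}-1$. Choose bounded integers with $i_1q+i_2p=1$. Then

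$$z=X_1^{i_1}X_2^{i_2}(1+y)^{-i_2/q},\qquad x_2^\circ=\frac{x_2}{1+(1-x_2)\big((1+y)^{1/q}-1\big)} .$$

Substitute these expressions and truncate the power series in $y$ at order $k$. On both supports $|y|\le C(|\epsilon|+|c_2-c^\circ|)$, and the error is at most $e^{O(N)}\Delta^{-\nu D}(C|y|)^k$. This is negligible in both cases:

- If $|c_2|\le\epsilon_0$, it is at most $\exp\{-cD(\log L)^{3/4}\}$.
- Otherwise, it is at most $n^{o(1)}e^{-ck\Lambda}$.

Next, $y'=e^{qv}-1$ is a Laurent polynomial in $X_1,X_2$, and $|y'|\le C|\epsilon|$ on both supports. Replace $v=q^{-1}\log(1+y')$ by its Taylor polynomial of degree $R$ in $y'$. This changes $Q$ by at most $e^{O(N)}(C|\epsilon|)^R$, which is also negligible.

Since $R^2\le k$, the bracket in the definition of $Q$ clears all denominators when $C_0$ is large enough. Up to a negligible error on both supports, we obtain $Q=\sum_{r<R}P_r$, where the $P_r$ are polynomials in $x$ with

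$$\deg P_r\le D_r+o(D),\qquad\|P_r\|\le|\epsilon|^{-r}n^{o(1)}.$$

Our choice of $D$ and $R$ gives $|\epsilon|^{-r}L^{D_r/2}\le n^{(1-\eta)/2}$. By (A.4), the integral of $\sum_rP_r$ against $\mu'-\mu$ is at most $n^{-\eta/2+o(1)}$, which is negligible.

**Step 5: the constant.** Inequality (A.6) now gives $\delta\le|\epsilon|R^{-(1-7\eta-o(1))N}$. Since $\log R\sim\frac12\log\log L$ and $\nu\ge m$,

$$\log(1/\delta)\ge\big(1-O(\eta)-o(1)\big)\left(\ell+\frac{m\Lambda^2}{8\ell}\right)\ge\big(1-O(\eta)-o(1)\big)\sqrt{m/2}\;\Lambda .$$

The constant in $O(\eta)$ is absolute. Letting $\eta\downarrow0$ concludes the proof. ∎

### Proof of Corollary 1

The upper bound and Markov's inequality show that the sign of $\hat c_2$ suffices when $\log(1/\delta)\le(\sqrt{m/2}-\eta)\Lambda$. The lower bound, with $c_2^\circ=0$ and $\xi_0=-\xi_1$, shows that no procedure suffices when $\log(1/\delta)\ge(\sqrt{m/2}+\eta)\Lambda$. Both statements hold for large $n$, and additional subjects can always be discarded. Solving for $\log n$ gives the result. ∎

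### Lemma 1

*Fix $q$, $\nu$, a compact interval $I$ and a small $\eta>0$. As $R\to\infty$ with $R\le D$, the following statements hold uniformly over admissible $W$.*

*(a) Every $F\in V(D,R)$ satisfies $\|F\|\le R^{(1+o(1))N}\|F^\flat\|_{L^2(I)}$. On any fixed compact subset of $\mathbb C$, it satisfies $|F^\flat|\le e^{O(N)}\|F^\flat\|_{L^2(I)}$.*

*(b) Let $U$ be a real polynomial of bounded degree and norm. There is $G\in V(D,R)$ with $\|G\|\le e^{O(N)}$ such that, on $I$,*

$$|G^\flat|\le R^{-(1-7\eta)N},\qquad(\partial G)^\flat=UY+O(R^{-cN}).$$

*Here $Y\ge0$ on $I$, and $Y\ge R^{-o(N)}$ outside a set of measure $\eta$.*

### Proof of Lemma 1

Rescaling $s$ and $w$, we may assume $q=1$.

**Step 1: standard estimates.** We use two classical inequalities.

- *Gelfond* (Bombieri and Gubler, 2006). For nonzero polynomials in two variables, $\big|\log(\|PQ\|/(\|P\|\|Q\|))\big|\le C(\deg P+\deg Q)$.
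- *Remez–Bernstein* (Borwein and Erdélyi, 1995). If $E$ is a subset of measure at least $\eta$ of a fixed interval, a real polynomial of degree $k$ is bounded on any fixed compact subset of $\mathbb C$ by $C^k$ times its supremum on $E$.

For $F\in V(D,R)$, we have $|F^\flat|\le e^{O(N)}\|F\|$ on $|s|\le2R$. Apply the second inequality to the Taylor polynomial of $F^\flat$ of degree $3N$. For fixed compact $\mathcal K\subset\mathbb C$ and $E\subset I$ with $|E|\ge\eta$, this gives

$$\sup_{\mathcal K}|F^\flat|\le e^{O(N)}\Big(\sup_E|F^\flat|+R^{-3N}\|F\|\Big).\tag{A.7}$$

We also need Hermite interpolation at integers in $[0,CD]$, with multiplicities at most $R$ and total multiplicity $N'$. The *data* of a function are its derivatives at each node of order less than the multiplicity. On any disc $|\zeta|\le C'D$:

**(H1)** A polynomial of degree less than $N'$ with data bounded by $1$ is bounded by $e^{O(N)}$.

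**(H2)** An entire function $f$ differs from its interpolant by at most $e^{O(N)}R^{-N'}\max_{|x|=DR}|f(x)|$.

Both follow from Hermite's contour formulas. Let $\Pi$ be the nodal polynomial. On the circles of radius $1/2$ around the nodes,

$$|\Pi(\zeta)/\Pi(x)|\le\prod_l\big(C''D/|x-l|\big)^R=e^{O(N)},$$

where $l$ runs over the nodes. This gives (H1). On $|x|=DR$ the same ratio is at most $(C''/R)^{N'}$, which gives (H2).

**Step 2: an interpolation inequality.** Give the node $l\in\{0,\dots,\nu D\}$ the multiplicity $m_l=\#\{r<R:l\le\nu D_r\}$, so that $\sum_lm_l=N$. Consider either

$$(N_1,N_2)=(N,0)\qquad\text{or}\qquad N_2=\lfloor N/\sqrt{\log R}\rfloor,\quad N_1=N-N_2-\nu D-1.\tag{A.8}$$

Let $P,Q$ be polynomials of degrees less than $N_1,N_2$ respectively. Put $e_l=P+(\zeta-l)Q$ and $\tau=\max_{l}\max_{r<m_l}|e_l^{(r)}(l)|$. Write $|\cdot|_*$ for the maximum modulus on $|\zeta|\le2\nu D$. We claim that

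$$|P|_*+|Q|_*\le e^{O(N)}\tau.\tag{A.9}$$

By (H1), it suffices to bound $Q$. We may assume $|Q|_*=1$, so that the second choice in (A.8) applies.

The polynomial $Z=e_l'Q-e_lQ'=P'Q-PQ'+Q^2$ does not depend on $l$, and its degree is less than $N_1+N_2$. Its derivatives of order less than $m_l-1$ at $l$ are at most $e^{O(N)}\tau$. There are exactly $N_1+N_2$ of these, so (H1) gives $|Z|\le e^{O(N)}\tau$ on $|\zeta|\le3\nu D$.

Write $Q=Q_0\prod(\zeta-\zeta_i)$. The real polynomial $|Q_0|\prod(t-|\zeta_i|)$ has modulus at least $1$ at $t=-2\nu D$. By the Remez–Bernstein inequality, it has modulus at least $e^{-O(N)}$ at some $t\in[2\nu D,3\nu D]$. Hence $|Q|\ge e^{-O(N)}$ on the circle $|\zeta|=t$.

Integrate $(e_0/Q)'=Z/Q^2$ along this circle and apply the maximum principle. For some $a\in\mathbb C$, we obtain $|e_0-aQ|_*\le e^{O(N)}\tau$. Since

$$e_l=(a-l)Q+(e_0-aQ),$$

the data of $Q$ are at most $e^{O(N)}\tau$ at every node with $|a-l|\ge1/2$. These nodes have total multiplicity at least $N-R\ge N_2$. Then (H1) gives $1\le e^{O(N)}\tau$, which proves (A.9).

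**Step 3: a determinant.** For $s_0\in I$ and $z_0=e^{s_0}$, use the basis

$$(w-s_0)^r(z/z_0)^lW(z)^{D-D_r},\qquad r<R,\quad l\le\nu D_r,$$

of $V(D,R)$. By Gelfond's inequality, the Euclidean norm of the coordinates agrees with $\|F\|$ within a factor $e^{O(N)}$. Let $\mathbf J(z_0)$ be the matrix whose rows are the functionals

$$D^{-j}(F^\flat)^{(j)}(s_0)\quad(j<N_1),\qquad D^{-j}\big((\partial F)^\flat\big)^{(j)}(s_0)\quad(j<N_2).$$

Cauchy's estimate at radius $R$ shows that each row has norm at most $e^{O(N)}$.

At $s=s_0+t$, the basis functions become $t^re^{lt}W(z_0e^t)^{D-D_r}$. The entries of $\mathbf J$ are therefore polynomials in $z_0$ of degree at most $\nu D$, and we may evaluate them at $z_0=0$. There the basis functions are $t^re^{lt}$.

The transpose of $\mathbf J(0)$ sends the coefficients of $P$ and $Q$, in powers of $\zeta/D$, to the numbers $P^{(r)}(l)+rQ^{(r-1)}(l)=e_l^{(r)}(l)$. By (A.9), all $N_1+N_2$ singular values of $\mathbf J(0)$ are at least $e^{-O(N)}$.

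Thus $\det(\mathbf J\mathbf J^{\mathsf T})$ is a polynomial in $z_0$ of degree $O(DN)$ whose value at $0$ is at least $e^{-O(N^2)}$. By the Remez–Bernstein inequality, for each choice in (A.8) there is $s_0\in I$ with

$$\det(\mathbf J\mathbf J^{\mathsf T})(z_0)\ge e^{-O(N^2)}.\tag{A.10}$$

**Step 4: multipliers.** Let $(\tilde D,\tilde R)\sim(1-3\eta)(D,R)$. Let $\mathcal M$ be the space of polynomials of degree less than $\lfloor\eta R\rfloor$ in $w$ and less than $\lfloor\eta D\rfloor$ in $z$. Its dimension is at least $cN$. Put $k=D-\tilde D-\lfloor\eta D\rfloor$. Then

$$F\pi W^k\in V(D,R)\qquad\text{for }F\in V(\tilde D,\tilde R),\ \pi\in\mathcal M.\tag{A.11}$$

Indeed, the coefficient of $w^r$ in $F\pi W^{k-D}$ is bounded at infinity. Its denominator is a power of $W$ with exponent at most $D(1-\eta-r/R)+o(D)\le D_r$.

**Step 5: proof of (a).** Suppose that, for some fixed $a\in(0,1)$ and along a sequence, there is $F\in V(\tilde D,\tilde R)$ with

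$$\|F\|=1,\qquad\sup_I|F^\flat|\le\tilde R^{-(1+a)\dim V(\tilde D,\tilde R)}.$$

For this argument choose $\eta$ so that $(1+a)(1-3\eta)^2>1+a/2$, and choose $(D,R)$ as in Step 4.

The products (A.11) form a subspace of dimension at least $cN$. By Gelfond's inequality, its elements $G$ satisfy $\sup_I|G^\flat|\le e^{O(N)}R^{-(1+a/2)N}\|G\|$. By (A.7) and Cauchy's estimate at radius $1$, each row of $\mathbf J$ for $(N_1,N_2)=(N,0)$ is at most $e^{O(N)}R^{-aN/2}\|G\|$ on this subspace.

Hence $|\det\mathbf J|\le e^{O(N^2)}R^{-cN^2}$ for every $s_0\in I$, contradicting (A.10). This proves that $\|F\|\le R^{(1+o(1))N}\sup_I|F^\flat|$ on $V(D,R)$.

The last term of (A.7) can now be absorbed into the left side when $\mathcal K\supset I$. Taking $E=\{s\in I:|F^\flat(s)|\le C\|F^\flat\|_{L^2(I)}\}$ gives both assertions of (a).

**Step 6: proof of (b).** Use the second choice in (A.8). The Gram determinant is the product of the squared distances of each row from the span of the preceding rows. The first $N_1$ distances are at most $e^{O(N)}$. By (A.10), one of the last $N_2$ is at least $e^{-O(N^2/N_2)}=R^{-o(N)}$.

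There is therefore a unit vector $F$ such that $F^\flat$ vanishes to order $N_1$ at $s_0$, while $D^{-j}|((\partial F)^\flat)^{(j)}(s_0)|\ge R^{-o(N)}$ for some $j<N_2$. The Schwarz lemma at radius $R$ and Cauchy's estimate at radius $1$ give

$$\sup_I|F^\flat|\le R^{-(1-o(1))N},\qquad\sup_{|s-s_0|\le1}|(\partial F)^\flat|\ge R^{-o(N)}.$$

By (A.7), $|(\partial F)^\flat|\ge R^{-o(N)}$ on $I$ outside a set of measure $\eta$. From now on, take this $F$ in the smaller space $V(\tilde D,\tilde R)$.

Interpolate $\zeta\mapsto e^{\zeta s}$ at $0,\dots,\lfloor\eta D\rfloor-1$, each with multiplicity $\lfloor\eta R\rfloor$. Apply (H1) and (H2), and differentiate in $\zeta$ using Cauchy's estimate. This shows that each $s^re^{ls}$ with $r\le2R$ and $l\le\nu D$ is within $R^{-cN}$ on $I$ of $\pi^\flat$, for some $\pi\in\mathcal M$ of norm at most $e^{O(N)}$. By linearity, there is such a $\pi$ with

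$$\pi^\flat=U(\partial F)^\flat+O(R^{-cN})\quad\text{on }I.$$

Take $G=F\pi W^k$ and $Y=W(e^s)^k\big((\partial F)^\flat\big)^2$. Since $\dim V(\tilde D,\tilde R)\sim(1-3\eta)^2N$ and $\partial G=W^k(\pi\,\partial F+F\,\partial\pi)$, these have the required properties. ∎

### Lemma 2

*Assume (A.4) and (G). Let $R\asymp\rho$, $1\le q\le R$ and $p\ge0$ be integers such that $\omega=q\lambda-p$ is bounded. For large $n$:*

*(a)* $\delta\le e^{CD_*}|\omega|+n^{-1/6}$;

*(b)* $\delta\le|\omega|R^{-D_*R/100}+\Omega_R\,n^{-1/6}$.

### Proof of Lemma 2

Let $D=\lfloor D_*/20\rfloor$, and let $\psi(x)$ be the vector with entries

$$\psi_{jk}=x_1^j(1-x_1)^{D-j}x_2^k(1-x_2)^{2R-k},\qquad 0\le j\le D,\quad 0\le k\le2R.$$

Let $N_0$ be its length. Put $\mathbf M=\int\psi\psi^{\mathsf T}d\mu+n^{-2/5}\,\mathrm{Id}$.

The entries of $\psi\psi^{\mathsf T}$ have degree at most $D_*/9$. Hence (A.4) gives $\int\psi\psi^{\mathsf T}d\mu'\preceq\mathbf M$, and so $\int\psi^{\mathsf T}\mathbf M^{-1}\psi\,d\mu'\le N_0$. By Markov's inequality and (G), there is a point $x^*$ of the fitted curve, with coordinate $s^*\in I'$ and $\gamma^*=\gamma(s^*)$, such that

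$$\psi(x^*)^{\mathsf T}\mathbf M^{-1}\psi(x^*)\le2N_0,\qquad|\gamma^*|\ge c\delta .$$

For $u=\mathbf M^{-1}\psi(x^*)$, this means that

$$\psi(x^*)=\int\psi\,(\psi\cdot u)\,d\mu+n^{-2/5}u,\qquad\int(\psi\cdot u)^2d\mu+n^{-2/5}|u|^2\le2N_0 .$$

Define the entire function

$$A(\zeta)=\psi_{00}(x^*)^{-1}\int e^{\zeta(s-s^*)}\,\psi_{00}\,(\psi\cdot u)\,d\mu .$$

It is real on the real axis. On the true curve, $\psi_{jk}=\psi_{00}\,e^{js+k\lambda(s-c_2)}$. At $x^*$ there is an extra factor $e^{k\gamma^*}$. Therefore

$$|A(\zeta)|\le e^{C(D+|\zeta|)},\qquad|A(j+k\lambda)-e^{k\gamma^*}|\le e^{CD}n^{-1/5}\tag{A.12}$$

for $0\le j\le D$ and $0\le k\le2R$. Comparing $A(q\lambda)$ with $A(p)$ proves (a).

For (b), assume $\Omega_R<\infty$, and put

$$E_1(\zeta)=A(\zeta+1)-A(\zeta),\qquad E_2(\zeta)=A(\zeta+\omega)-e^{q\gamma^*}A(\zeta).$$

Then $|E_1(\zeta)|\le e^{C(D+|\zeta|)}$ and $|E_2(\zeta)|\le(|\omega|+|\gamma^*|)e^{C(D+|\zeta|)}$.

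Let $h=\lfloor D/3\rfloor$. Take as nodes the $hR$ distinct points in the rows $(k\lambda+\mathbb Z)\cap[h,2h)$, for $0\le k<R$. By (A.12), both $E_1$ and $E_2$ are at most $e^{CD}n^{-1/5}$ at every node.

The distances from a node in row $k$ to the points of another row $k'$, in increasing order, are at least

$$\operatorname{dist}((k-k')\lambda,\mathbb Z),\quad\tfrac12,\quad\tfrac22,\quad\dots,\quad\tfrac{h-1}2 .$$

For the node's own row, omit the first term. The Lagrange basis polynomials are thus at most $e^{O(DR)}\Omega_R$ on $|\zeta|\le D$. Hermite's remainder formula on the circle of radius $DR$ gives, for $|\zeta|\le D$,

$$|E_1|\le e^{O(DR)}\big(\Omega_Rn^{-1/5}+R^{-hR}\big),$$

$$|E_2|\le e^{O(DR)}\big(\Omega_Rn^{-1/5}+(|\omega|+|\gamma^*|)R^{-hR}\big).$$

Finally, we use the identity

$$(e^{2q\gamma^*}-1)\int_h^{h+1}A^2\,d\zeta=\int_h^{h+\omega}\big[A(\zeta+1)^2-A(\zeta)^2\big]d\zeta-\int_h^{h+1}\big[A(\zeta+\omega)^2-e^{2q\gamma^*}A(\zeta)^2\big]d\zeta .$$

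The integral on the left is at least $e^{-CD}$, because $A(h)\ge1/2$ and $|A'|\le e^{CD}$ on $[h,h+1]$. The integrands on the right are at most $e^{CD}|E_1|$ and $e^{CD}|E_2|$. Hence

$$|\gamma^*|\le e^{O(DR)}\big(\Omega_Rn^{-1/5}+(|\omega|+|\gamma^*|)R^{-hR}\big).$$

Since $h\sim D_*/60$, $R\to\infty$ and $DR=o(L)$, the term in $|\gamma^*|$ on the right can be absorbed, and (b) follows. ∎
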